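\documentclass[11pt,a4paper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{dfn}{Definition}
\newtheorem*{hyp}{Hypothesis H}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\ii}{\mathbf{i}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ent}{Ent}

\title{\bf Large and moderate deviations for the number of solutions of random planted satisfiability problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives rates for the concentration of the number $Z$ of solutions of a random planted formula with $n$ variables and clause density $\alpha$, in the binomial model. It covers $k$-SAT, $k$-NAESAT, $k$-XORSAT with $k$ even, and other randomly signed predicates satisfying a convexity hypothesis. Abbe and Edwards proved that $\frac1n\log Z$ tends in probability to a limit $\phi_s(\alpha)$ outside a countable set of densities, and asked for a rate.

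For every $\alpha>0$, we prove Gaussian tail bounds for $\log Z-n\phi_s(\alpha)$ at scale $\sqrt n$. We also show that $\pp[Z<e^{n\phi}]$ has an exact exponential rate for all $\phi$ in a nonempty interval ending at $\phi_s(\alpha)$. For the upper tail we obtain a variational bound, which is sharp at the levels selected by an exponential tilt. Where $\phi_s$ is differentiable, we find the sharp constant in the exponent for all deviations between $\sqrt n$ and $n$, and we prove a central limit theorem centered at $n\phi_s(\alpha)$. That central limit theorem fails at every other density. For Goldreich's one-way function candidate with any predicate of fixed arity, we prove Gaussian tail bounds around the $n$-dependent mean.
\end{abstract}

\section{Introduction}

This paper studies how unlikely it is for a random planted constraint satisfaction problem (CSP) to have an atypical number $Z$ of solutions.

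For uniform random formulas, the typical number of solutions is increasingly well understood. For large $k$, He, Li and Yang \cite{HLY} determine the limit of $\frac1n\log Z$ for $k$-SAT below the condensation threshold. Chatterjee et al.\ \cite{2sat} prove a central limit theorem for $\log Z$ in satisfiable random $2$-SAT. For rare events, Bayati, Gamarnik and Tetali \cite{BGT} show by interpolation that the probability of satisfiability has an exponential rate.

For planted formulas, Abbe and Montanari \cite{AM} proved that $\frac1n\E\log Z$ converges under a convexity hypothesis. They also proved concentration with respect to the hypergraph, after averaging over the negation patterns. Abbe and Edwards \cite{AE} removed this averaging. Using Bourgain's sharp threshold theorem, they showed that
\[
\tfrac1n\log Z\to\phi_s(\alpha)\quad\text{in probability}
\]
for all $\alpha$ outside a countable set. They left open whether that set is needed and how fast the convergence is. Coja-Oghlan, Krzakala, Perkins and Zdeborov\'a \cite{CKPZ} later identified the limiting free energy of convex planted models with positive weights as the maximum of the Bethe functional. A class of hard constraints is treated in \cite{CKM}. Our expression for $\phi_s$ is this Bethe formula, and we claim no novelty for it.

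We describe the probability of deviating from $n\phi_s(\alpha)$. Under the convexity hypothesis, and at every density $\alpha>0$, we prove
\[
\pp\big[|\log Z-n\phi_s(\alpha)|\ge u\big]\le Ce^{-cu^2/n}
\qquad\text{and}\qquad
\pp[Z<e^{n\phi}]=e^{-nI(\phi)+o(n)}.
\]
The first statement holds for all $u\ge0$. The second holds for all $\phi$ in a nonempty interval $(\phi_*,\phi_s(\alpha))$, with $I$ positive and convex. If $\phi_s$ is differentiable at $\alpha$, each tail equals $\exp(-(1+o(1))u^2/2\sigma^2n)$ whenever $\sqrt n\ll u\ll n$, with an explicit $\sigma^2>0$.

There are two main ingredients. The first is to run the interpolation method on a smoothed indicator of the lower tail, which gives the exponent without any smoothness assumption on the moment generating function. The second is a pinning lemma whose error after $T$ pins is $O(1/T)$, even for hard constraints. The usual argument through Pinsker's inequality \cite{Mon,RT,CKPZ} gives errors of order $T^{-1/2}$. The better error locates $\E\log Z$ to within the size of the fluctuations.

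Abbe and Edwards also considered the number of pre-images for Goldreich's one-way function candidate \cite{Gol}. Without averaging over the input, they obtained concentration for a restricted class of predicates, and asked whether concentration is compatible with hardness. We show that Gaussian concentration around the mean holds for every predicate of fixed arity. In this last result the centering depends on $n$.

\section{Models}

Logarithms are natural, so our $\phi_s$ is $\log 2$ times that of \cite{AE}. Variables take values in $\{\pm1\}$. A function on $\{\pm1\}^r$ is identified with its multilinear extension to $[-1,1]^r$. We fix $k\ge2$ and $\alpha>0$, and take $n$ large enough that the probabilities $p$ below are at most $1/2$.

\subsection{Planted satisfiability problems}\label{sec:sat}

Fix a predicate $\chi:\{\pm1\}^k\to\{0,1\}$ that depends on at least two coordinates, and let $\xi\in(0,1)$ be its mean. A \emph{clause} is a constraint $x\mapsto\chi(s_1x_{i_1},\dots,s_kx_{i_k})$ with signs $s_a\in\{\pm1\}$. Let $C_k(n)$ be the set of clauses on $k$ distinct variables, each recorded with its set of variables, and let $N=|C_k(n)|\ge\binom nk$. The formula $F(n,\alpha)$ of \cite{AE} is generated in two steps.
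\begin{itemize}
\item Draw the planted assignment $X$ uniformly from $\{\pm1\}^n$.
\item Keep each clause of $C_k(n)$ satisfied by $X$ with probability $p=\alpha n/N$, independently.
\end{itemize}

For a probability measure $\nu$ on $\{\pm1\}^l$ and independent samples $\tau_1,\dots,\tau_k$ from $\nu$, set
\[
\Gamma_l(\nu)=\E\prod_{r=1}^l\big(1-\chi(\tau_1^r,\dots,\tau_k^r)\big).
\]
This is a homogeneous polynomial of degree $k$ in $\nu$. We use the following form of the hypothesis of \cite{AM}.

\begin{hyp}
For every $l\ge2$, $\Gamma_l$ is convex on the set of $\nu$ with $\nu(\tau)=\nu(-\tau)$ for all $\tau$.
\end{hyp}

Write $\hat\nu(A)=\E\prod_{r\in A}\tau_1^r$. For $k$-SAT, $k$-NAESAT and $k$-XORSAT, the value of $\Gamma_l(\nu)$ on this set is respectively
\[
\nu(-1,\dots,-1)^k,\qquad\sum_\tau\nu(\tau)^k,\qquad 2^{-l}\sum_{|A|\text{ even}}\hat\nu(A)^k .
\]
So Hypothesis H holds for the first two models for all $k\ge2$, and for the third when $k$ is even.

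\subsection{Goldreich's one-way function candidate}\label{sec:gold}

Here $\chi:\{\pm1\}^k\to\{0,1\}$ is arbitrary and there are no signs. Each of the $N=k!\binom nk$ ordered tuples of distinct variables is an edge with probability $p=\alpha n/N$, independently. The function maps $x$ to $(\chi(x[e]))_e$. For a uniform input $X$, the pre-images of the output are the solutions of the constraints $\chi(x[e])=\chi(X[e])$.

\section{Overview of results}

\subsection{Deviations for planted satisfiability problems}

In this subsection $\chi$ is as in Section \ref{sec:sat} and satisfies Hypothesis H. We write $Z$ for the number of solutions of $F(n,\alpha)$ and $Q_n(\alpha,\phi)=\pp[Z<e^{n\phi}]$.

\begin{dfn}
Let $\pi$ be a symmetric probability measure on $[-1,1]$. Draw $m_1,\dots,m_k$ independently from $\pi$ and put $y_\pi=\chi(m_1,\dots,m_k)$. Replacing a uniformly chosen argument by $sx$, with $s$ a uniform sign, gives a random function $f:\{\pm1\}\to[0,1]$. We call $f$ a \emph{field} and denote its law by $P_\pi$. For a Poisson process $(f_j)$ of intensity $k\alpha f(1)P_\pi(df)$, put $z_\pi=\prod_jf_j(1)+\prod_jf_j(-1)$. For $t>-1$ define
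\begin{align*}
L_\pi(t)&=\log\E z_\pi^t-(k-1)\alpha\,\E[y_\pi^{1+t}-y_\pi],\\
B(\pi)=L_\pi'(0)&=\E\log z_\pi-(k-1)\alpha\,\E[y_\pi\log y_\pi],\\
\sigma^2(\pi)=L_\pi''(0)&=\Var(\log z_\pi)-(k-1)\alpha\,\E[y_\pi\log^2y_\pi].
\end{align*}
Finally, let $\phi_s=\phi_s(\alpha)=\max_\pi B(\pi)$.
\end{dfn}

Our first result removes the exceptional set from the main theorem of \cite{AE} and makes the convergence exponentially fast.

\begin{theorem}\label{thm:tail}
For every $\alpha>0$ there are $c,C>0$ such that, for all $n$ and all $u\ge0$,
\[
\pp\big[|\log Z-n\phi_s(\alpha)|\ge u\big]\le Ce^{-cu^2/n}.
\]
In particular, $Q_n(\alpha,\phi_s-\eps)$ and $1-Q_n(\alpha,\phi_s+\eps)$ are at most $Ce^{-c\eps^2n}$.
\end{theorem}

The next theorem concerns the exponents.

\begin{theorem}\label{thm:ld}
For every $\alpha>0$ and $|t|<1$, the limit $L(t)=\lim_n\frac1n\log\E Z^t$ exists. With $L'_+$ its right derivative, put
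\[
I(\phi)=\sup_{|t|<1}\big(t\phi-L(t)\big),\qquad\phi_*=\lim_{t\downarrow-1}L_+'(t).
\]
\begin{enumerate}
\item[(a)] We have $\phi_*<\phi_s$, and for every $\phi\in(\phi_*,\phi_s)$,
\[
\lim_{n\to\infty}-\tfrac1n\log Q_n(\alpha,\phi)=I(\phi)\in(0,\infty).
\]
\item[(b)] For $0\le t<1$ we have $L(t)=\max_\pi L_\pi(t)$. For $\phi>\phi_s$ we have $1-Q_n(\alpha,\phi)\le e^{-nI(\phi)+o(n)}$. If $L$ is differentiable at $t\in(0,1)$ and $\phi=L'(t)$, then $1-Q_n(\alpha,\phi')\ge e^{-nI(\phi)-o(n)}$ for every $\phi'<\phi$.
\end{enumerate}
\end{theorem}

The function $\phi_s$ is convex, so the set $\mathcal D$ of densities $\alpha>0$ at which it is not differentiable is countable. Outside $\mathcal D$ we find the sharp constant for the deviations in Theorem \ref{thm:tail}.

\begin{theorem}\label{thm:md}
Let $\alpha>0$.
\begin{enumerate}
\item[(a)] If $\alpha\notin\mathcal D$, then $B$ has a unique maximizer $\pi$, and $\sigma^2=\sigma^2(\pi)$ is positive. Whenever $u_n/\sqrt n\to\infty$ and $u_n/n\to0$, we have for either sign
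\[
\pp\big[\pm(\log Z-n\phi_s)\ge u_n\big]=\exp\Big(-(1+o(1))\frac{u_n^2}{2\sigma^2n}\Big).
\]
Moreover $I(\phi_s\pm\eps)\sim\eps^2/2\sigma^2$ as $\eps\to0$.
\item[(b)] If $\alpha\notin\mathcal D$, then $(\log Z-n\phi_s)/\sqrt n$ converges in law to $\mathcal N(0,\sigma^2)$. If $\alpha\in\mathcal D$, every subsequential limit law has strictly positive mean.
\item[(c)] For $k$-SAT with $k\ge6$, the set $\mathcal D$ is not empty.
\end{enumerate}
\end{theorem}

\subsection{Deviations for Goldreich's one-way function candidate}

The following result needs neither antisymmetry nor convexity.

\begin{theorem}\label{thm:gold}
For every $k\ge2$ and $\alpha>0$ there is $c>0$ such that, for every predicate $\chi$, the number $Z$ of pre-images in the model of Section \ref{sec:gold} satisfies
\[
\pp\big[|\log Z-\E\log Z|\ge u\big]\le2e^{-cu^2/n}\qquad(u\ge0).
\]
\end{theorem}

\section{An overview of the proofs}

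We first pass to Poisson formulas and set up two interpolations. We then prove the two main ingredients, Lemmas \ref{lem:lower} and \ref{lem:pin}. The appendices deduce the theorems.

Throughout, $\Lambda(u)=u\log u$ and $\Lambda(0)=0$. The constants $c,C$ do not depend on $n$ and may change from line to line.

\subsection{Poisson formulas}

A \emph{constraint} is a function $c:\{\pm1\}^n\to[0,1]$. An \emph{intensity} is a finite measure $\lambda$ on constraints, and $\|\lambda\|$ denotes the total variation norm. We call $\lambda$ \emph{balanced} if $\int c(x)\lambda(dc)$ does not depend on $x$. This holds if $\lambda$ is \emph{flip-invariant}, meaning invariant under the negation of any variable.

Given a uniform $X$, let $F$ be a Poisson process of intensity $c(X)\lambda(dc)$, and put
\[
Z_\lambda=\sum_x\prod_{c\in F}c(x),\qquad \mu(x)=Z_\lambda^{-1}\prod_{c\in F}c(x).
\]
Given $X=x$, the density of $F$ with respect to the Poisson process of intensity $\lambda$ is $e^{\int(1-c(x))\lambda(dc)}\prod_{c\in F}c(x)$. Hence, for balanced $\lambda$, \emph{the conditional law of $X$ given $F$ is $\mu$}. We write $\av\cdot$ for the average over independent samples $x,x^1,x^2,\dots$ from $\mu$.

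A \emph{pin} reveals an independent uniform $u\in[n]$ together with $X_u$, and adds the constraint $x_u=X_u$. The description of the conditional law of $X$ remains valid with pins, and so do \eqref{eq:der} and Lemma \ref{lem:comp} below.

Adding a constraint $c$ multiplies $Z$ by $\av c$, and $\E[c(X)\mid F]=\av c$. Differentiating the Poisson weights along a segment $\lambda+\theta\eta$ of balanced intensities therefore gives
\begin{equation}\label{eq:der}
\frac d{d\theta}\E G(Z_{\lambda+\theta\eta})=\E\int\av c\big[G(Z\av c)-G(Z)\big]\eta(dc).
\end{equation}
Here the integrand is $0$ when $\av c=0$. By the density above, the differentiation is justified whenever $zG(z)$ is bounded on $(0,2^n]$. For $G=\log$ the integrand is $\Lambda(\av c)$.

\begin{lemma}\label{lem:comp}
Let $\lambda,\lambda',\eta$ be flip-invariant intensities.
\begin{enumerate}
\item[(a)] There is a coupling with $\E|\log Z_\lambda-\log Z_{\lambda'}|\le\|\lambda-\lambda'\|$.
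\item[(b)] If $G>0$ and $zG(z)$ is nondecreasing, then $|\log\E G(Z_\lambda)-\log\E G(Z_{\lambda'})|\le\|\lambda-\lambda'\|$.
\item[(c)] The function $\theta\mapsto\E\log Z_{\lambda+\theta\eta}$ is convex.
\end{enumerate}
\end{lemma}

\begin{proof}
Build both formulas by adding constraints to one of intensity $\lambda\wedge\lambda'$, which is flip-invariant. Adding constraints decreases $Z$, and $|\Lambda|\le1$ on $[0,1]$, so \eqref{eq:der} gives (a). In (b), the integrand of \eqref{eq:der} has absolute value at most $G(Z)$. For (c), $\av c$ is a martingale as constraints are added and $\Lambda$ is convex, so the derivative is nondecreasing.
\end{proof}

Let $\rho_n$ be the law of a clause with independent uniform indices and signs, repeated indices being allowed. Put
\[
Z_n=Z_{\alpha n\rho_n},\qquad\Delta_n=\E\log Z_n-n\phi_s(\alpha).
\]
Repeating a clause does not change the solutions. So $F(n,\alpha)$ corresponds to the intensity with mass $-\log(1-p)$ on each element of $C_k(n)$. Since $Np^2=O(1)$, and $\rho_n$ is within $O(1/n)$ of the uniform law on $C_k(n)$, this intensity is within $O(1)$ of $\alpha n\rho_n$. We use Lemma \ref{lem:comp} to transfer estimates from $Z_n$ to $Z$.

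The same density computation, together with the symmetry $x\mapsto-x$, gives
\begin{equation}\label{eq:z}
\E G(z_\pi)=e^{k\alpha(1-\xi)}\,\E_0\big[\tfrac z2G(z)\big],
\end{equation}
where under $\E_0$ the variable $z$ is built from a Poisson$(k\alpha)$ number of independent fields of law $P_\pi$. Thus $B(\pi)$ and $L_\pi(t)$ are continuous in $(\alpha,\pi)$ for the weak topology, and their maxima over $\pi$ are attained.

\subsection{Two interpolations}

The paths below are the standard ones \cite{GT1,FL,PT,BGT,AM}. For the Sherrington--Kirkpatrick model, interpolation was applied to real moments of $Z$ by Talagrand \cite{Tal}, and to Gaussian fluctuations at high temperature by Guerra and Toninelli \cite{GT2}.

For $\operatorname{Re}t>-1$ and $v\in[0,1]$ we have
\begin{equation}\label{eq:series}
(1-v)^{1+t}-(1-v)=-tv+t\sum_{l\ge2}b_l(t)v^l,\qquad b_l(t)=\frac{1+t}{l!}\prod_{j=1}^{l-2}(j-t).
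\end{equation}
For real $|t|<1$ the coefficients $b_l(t)$ are positive, and $b_l(0)=1/(l(l-1))$. For purely imaginary $t$ with $|t|\le1$ we have $|b_l(t)|\le Cb_l(0)$, because $\prod_j(1+j^{-2})<\infty$.

Given $x^1,\dots,x^l$, let $\nu$ be the law of $(sx_i^1,\dots,sx_i^l)$ for a uniform index $i$ and sign $s$. Then
\begin{equation}\label{eq:rep}
\int(1-\av c)^l\rho_n(dc)=\av{\Gamma_l(\nu)}.
\end{equation}
For $l=1$ this equals $1-\xi$. Finally, put $g(v)=(1-e^{-v})/v$, so that
\begin{equation}\label{eq:g}
\tfrac12\min(1,1/v)\le g(v)\le\min(1,1/v).
\end{equation}

\begin{lemma}\label{lem:sub}
Let $n=n_1+n_2$, and take $Z_{n_1}$ and $Z_{n_2}$ independent. Then $\E g(aZ_n)\ge\E g(aZ_{n_1}Z_{n_2})$ for every $a>0$. For $0<|t|<1$, the sequence $t^{-1}\log\E Z_n^t$ is subadditive.
\end{lemma}

\begin{proof}
Split the variables into blocks of sizes $n_1,n_2$. Let $\rho^{(b)}$ and $\nu_b$ be the analogues of $\rho_n$ and $\nu$ for block $b$. Use the intensity $\theta\alpha n\rho_n+(1-\theta)\alpha(n_1\rho^{(1)}+n_2\rho^{(2)})$. If $(1-v)G(Z(1-v))=\sum_la_lv^l$, then \eqref{eq:der} and \eqref{eq:rep} give
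\[
\frac d{d\theta}\E G(Z)=\alpha\,\E\sum_{l\ge2}a_l\big\langle n\Gamma_l(\nu)-n_1\Gamma_l(\nu_1)-n_2\Gamma_l(\nu_2)\big\rangle,
\]
since the terms affine in $v$ cancel. As $n\nu=n_1\nu_1+n_2\nu_2$, each bracket is nonpositive by Hypothesis H. For $G(z)=g(az)$ we have $a_l=-e^{-aZ}(aZ)^{l-1}/l!<0$. For $G(z)=z^t/t$ we have $a_l=Z^tb_l(t)>0$. Integrating over $\theta$ proves both claims.
\end{proof}

Fekete's lemma and Lemma \ref{lem:comp}(b) now show that $L(t)$ exists for $|t|<1$. It is convex.

For the second interpolation, fix $\pi$. Let $\rho_n^\pi$ be the law of $x\mapsto f(x_i)$, with $f\sim P_\pi$ and $i$ uniform. Write $\E_\theta$ for expectation under the intensity
\begin{equation}\label{eq:path}
\theta\alpha n\rho_n+(1-\theta)k\alpha n\rho_n^\pi .
\end{equation}
At $\theta=0$, $Z$ is a product of $n$ independent copies of $z_\pi$. Let $\nu_\pi$ be the law of $l$ signs that are conditionally independent with common mean $m\sim\pi$. By Hypothesis H,
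\[
D_l(\nu):=\Gamma_l(\nu)-\Gamma_l(\nu_\pi)-\nabla\Gamma_l(\nu_\pi)\cdot(\nu-\nu_\pi)\ge0 .
\]
By multilinearity,
\[
k\int(1-\av c)^l\rho_n^\pi(dc)=\av{\nabla\Gamma_l(\nu_\pi)\cdot\nu},\qquad\E(1-y_\pi)^l=\Gamma_l(\nu_\pi),
\]
and by homogeneity $\nabla\Gamma_l(\nu_\pi)\cdot\nu_\pi=k\Gamma_l(\nu_\pi)$. Put
\[
e(t)=(k-1)\alpha\E[y_\pi^{1+t}-y_\pi],\qquad M_t(\theta)=e^{-(1-\theta)ne(t)}\,\E_\theta Z^t .
\]
Then $M_t(0)=e^{nL_\pi(t)}$ and $M_t(1)=\E Z_n^t$. Equations \eqref{eq:der}, \eqref{eq:series} and \eqref{eq:rep} yield
\begin{equation}\label{eq:M}
M_t'(\theta)=t\alpha n\,e^{-(1-\theta)ne(t)}\,\E_\theta\Big[Z^t\sum_{l\ge2}b_l(t)\av{D_l}\Big].
\end{equation}
The same computation with $G=\log$ gives
\begin{equation}\label{eq:sum}
\E\log Z_n-nB(\pi)=\alpha n\int_0^1\sum_{l\ge2}b_l(0)\,\E_\theta\av{D_l}\,d\theta .
\end{equation}
Consequently
\begin{equation}\label{eq:lowerRS}
\Delta_n\ge0,\qquad t^{-1}\log\E Z_n^t\ge t^{-1}nL_\pi(t)\quad\text{for real }0<|t|<1 .
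\end{equation}

\subsection{The exponent of the lower tail}

\begin{lemma}\label{lem:lower}
For every $\phi>\phi_*$, we have $-\frac1n\log Q_n(\alpha,\phi)\to\sup_{-1<t<0}(t\phi-L(t))$.
\end{lemma}

\begin{proof}
Put $S_n(\phi)=\E g(Z_ne^{-n\phi})$. If $n=n_1+n_2$ and $n\phi=n_1\phi_1+n_2\phi_2$, then Lemma \ref{lem:sub} and \eqref{eq:g} give
\[
S_n(\phi)\ge\tfrac12S_{n_1}(\phi_1)S_{n_2}(\phi_2).
\]
Taking $\phi_1=\phi_2$, Fekete's lemma shows that $J(\phi)=\lim-\frac1n\log S_n(\phi)$ exists and is finite. Taking $n_1=n_2$ shows that $J$ is midpoint convex. Since $g(v)$ decreases and $vg(v)$ increases, the functions $-\frac1n\log S_n$ are nonincreasing and $1$-Lipschitz. So the convergence is locally uniform, and $J$ is convex with slopes in $[-1,0]$.

For $-1<t<0$, the substitution $v=Z_ne^{-n\phi}$ gives
\[
n\int_{\mathbb R}S_n(\phi)e^{tn\phi}\,d\phi=\E Z_n^t\int_0^\infty g(v)v^{-t-1}dv,
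\]
and the last integral is finite. As $Z_n\ge1$, we have $S_n(\phi)\le\min(1,e^{n\phi})$. Laplace's method therefore gives $L(t)=\max_\phi(t\phi-J(\phi))$. By convex duality, $J(\phi)=\sup_{-1<t<0}(t\phi-L(t))$.

By Lemma \ref{lem:comp}(b), replacing $Z_n$ by $Z$ changes $S_n$ by a bounded factor. We make this replacement. Then $Q_n(\alpha,\phi)\le2S_n(\phi)$, which is the required upper bound on $Q_n$.

For the lower bound, let $\phi_*<\phi'<\phi$. Splitting according to whether $Z<e^{n\phi}$ and using \eqref{eq:g},
\begin{equation}\label{eq:split}
S_n(\phi')\le Q_n(\alpha,\phi)+2e^{-n(\phi-\phi')}S_n(\phi).
\end{equation}
Choose $t_0\in(-1,0)$ with $L_+'(t_0)<\phi'$. The supremum defining $J(\phi')$ may be restricted to $t\ge t_0$, so $J(\phi')\le J(\phi)+|t_0|(\phi-\phi')$. Since $|t_0|<1$, the last term of \eqref{eq:split} is exponentially smaller than $S_n(\phi')$. Hence $Q_n(\alpha,\phi)\ge e^{-nJ(\phi')-o(n)}$. Let $\phi'\uparrow\phi$.
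\end{proof}

\subsection{A pinning lemma with error $1/T$}

In this subsection $X$ has an arbitrary law on $\{\pm1\}^n$. Let $\av\cdot_j$ denote its conditional law given $j$ pins, and put $m_i^j=\av{x_i}_j$. Let $\E_\ii$ be the average over $\ii=(i_1,\dots,i_r)\in[n]^r$, where $r\ge1$. Let $\kappa_j$ be the $\E_\ii$-average of the relative entropy of the law of $x_\ii$ under $\av\cdot_j$ with respect to the product of its marginals.

\begin{lemma}\label{lem:pin}
\begin{enumerate}
\item[(a)] $\sum_{j\ge0}\E\kappa_j\le r^2$.
\item[(b)] There is an absolute constant $C$ such that, for all $T\ge2$ and $\psi:\{\pm1\}^r\to[0,1]$,
\[
\frac1T\sum_{j=T}^{2T-1}\E\Big|\E_\ii\big[\Lambda(\av{\psi(x_\ii)}_j)-\Lambda(\psi(m^j_\ii))\big]\Big|\le\frac{C^r}T .
\]
\end{enumerate}
\end{lemma}

Part (a) is the known pinning lemma \cite{Mon,RT}. It controls the terms in (b) that are quadratic in the correlations. To control the linear terms, we view the pins as a random sample and use a leave-one-out estimate of the kind used in learning theory \cite{DW}.

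\begin{proof}
(a) Let $H_j\le\log2$ be the expected entropy of a uniformly chosen coordinate after $j$ pins. It is nonincreasing in $j$. The chain rule gives $\E\kappa_j=\sum_{a=0}^{r-1}(H_j-H_{j+a})$. Sum over $j$.

(b) For $|m|<1$ write $p=(1+m)/2$ and $h=\log(p/(1-p))$. Put $w(h)=1+h^2$ and $e_h(v)=\frac12e^{-|h-v|}$. For $x\in\{\pm1\}$ define
\[
\gamma(x,m)=(x-m)\,w(h)\,e_h\in L^2(\mathbb R),\qquad\gamma(x,\pm1)=0 .
\]
For an assignment $x$, put $U_j(x)=\frac1n\sum_i\gamma(x_i,m_i^j)$. Norms and inner products below are those of $L^2(\mathbb R)$.

\smallskip\noindent\emph{Step 1: the effect of one pin.}
For an independent uniform $u$, let $\delta_j=\E\|\gamma(X_u,m_u^{j+1})-\gamma(X_u,m_u^j)\|^2$. We show that $\sum_j\delta_j\le C$.

The map $h\mapsto e_h$ is bounded and Lipschitz, and $dh/dp=1/(p(1-p))$. So the curve $p\mapsto\gamma(1,m)$ is continuous on $(0,1]$, with speed at most $Cw(h)/p\le C(p^{-5/4}+(1-p)^{-3/4})$. Let $0<p<1$ and $0<p'\le1$, and write $q=1-p$, $q'=1-p'$. Integrating the speed,
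\begin{align*}
p'\|\gamma(1,m')-\gamma(1,m)\|^2&\le Cp'\big(p'^{-1/4}-p^{-1/4}\big)^2+C\big(q'^{1/4}-q^{1/4}\big)^2\\
&\le C\frac{(\sqrt{p'}-\sqrt p)^2}{\sqrt p}+C\frac{(\sqrt{q'}-\sqrt q)^2}{\sqrt q}.
\end{align*}
The resulting bound is trivial if $p'=0$. By symmetry it also holds for $q'\|\gamma(-1,m')-\gamma(-1,m)\|^2$.

Take $m=m_u^j$ and $m'=m_u^{j+1}$. If $|m|=1$, then $m'=m$. Otherwise, given $u$ and the first $j$ pins, $p'$ has mean $p$, so $(\sqrt{p'}-\sqrt p)^2/\sqrt p$ has the same mean as $2(\sqrt p-\sqrt{p'})$. Since $X_u=1$ with conditional probability $p'$ given $j+1$ pins, we obtain
\[
\delta_j\le C\,\E\big[\sqrt p+\sqrt q-\sqrt{p'}-\sqrt{q'}\big].
\]
The sum over $j$ telescopes.

\smallskip\noindent\emph{Step 2: leaving one pin out.}
Let $j\ge2$, and let $u_1,\dots,u_j$ be the pinned indices. Let $m^{(a)}$ and $U^{(a)}$ be the versions of $m^j$ and $U_j(X)$ computed without pin $a$. Put
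\[
V=\frac1j\sum_{a=1}^j\gamma(X_{u_a},m^{(a)}_{u_a}),\qquad\zeta_a=\gamma(X_{u_a},m^{(a)}_{u_a})-U^{(a)} .
\]
The vector $V$ is a function of the pins, while $U_j(X)$ has mean zero given the pins. By Jensen's inequality and exchangeability, $\E\|U_j(X)-U^{(a)}\|^2\le\delta_{j-1}$. Hence
\[
\E\|U_j(X)\|^2\le\E\|U_j(X)-V\|^2\le2\delta_{j-1}+2\,\E\Big\|\frac1j\sum_a\zeta_a\Big\|^2 .
\]
Given $X$ and all indices except $u_a$, the vector $\zeta_a$ is centered. In particular, $\E\|\zeta_a\|^2\le\sup_m(1-m^2)w(h)^2\le C$.

For $b\ne a$, define $\zeta_a^b$ like $\zeta_a$, with pin $b$ also omitted. It is centered in the same sense and does not depend on $u_b$. So $(\zeta_a,\zeta_b^a)$, $(\zeta_a^b,\zeta_b)$ and $(\zeta_a^b,\zeta_b^a)$ all have mean zero, and by Cauchy--Schwarz
\[
\E(\zeta_a,\zeta_b)=\E(\zeta_a-\zeta_a^b,\ \zeta_b-\zeta_b^a)\le\delta_{j-2}.
\]
Thus $\E\|U_j(X)\|^2\le2\delta_{j-1}+2\delta_{j-2}+C/j$. By Step 1,
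\begin{equation}\label{eq:U}
\sum_{j=T}^{2T-1}\E\av{\|U_j(x)\|^2}_j\le C .
\end{equation}

\smallskip\noindent\emph{Step 3: expansion.}
Drop the index $j$, and put $P=\av{\psi(x_\ii)}$ and $\bar P=\psi(m_\ii)$. If $\bar P=0$, then $P=0$ and there is no contribution. Otherwise
\[
\Lambda(P)-\Lambda(\bar P)=(P-\bar P)(1+\log\bar P)+\big[P\log(P/\bar P)-P+\bar P\big].
\]
The bracket lies between $0$ and the relative entropy of Bernoulli$(P)$ with respect to Bernoulli$(\bar P)$. By data processing, its $\E_\ii$-average is at most $\kappa_j$, which is handled by (a). For the first term, multilinearity gives
\begin{equation}\label{eq:multi}
P-\bar P=\sum_{S\subseteq[r],\ |S|\ge2}\partial_S\psi(m_\ii)\Big\langle\prod_{a\in S}(x_{i_a}-m_{i_a})\Big\rangle .
\end{equation}

Fix $S$, the indices outside $S$, and an $x$ in the support of $\av\cdot$. Let $\psi_S$ be the function of the coordinates in $S$ obtained by substituting the means outside $S$, and put $\beta=\psi_S(0)$. Then $\partial_S\psi(m_\ii)$ is the top Fourier coefficient of $\psi_S$. It does not depend on the indices in $S$, and its absolute value is at most $\beta\le1$. The $S$-term vanishes if $\beta=0$ or if $|m_{i_a}|=1$ for some $a\in S$. These cases include all those with $\bar P=0$, and we omit them.

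In the remaining cases $1+\log\bar P=K((h_{i_a})_{a\in S})$, where
\[
K(h)=1+\log\sum_{\tau\in\{\pm1\}^S}\psi_S(\tau)e^{h\cdot\tau/2}-\sum_{a\in S}\log\big(2\cosh(h_a/2)\big).
\]
The partial derivatives of $K$ of orders one to four are differences of joint cumulants of variables bounded by $1/2$. They are therefore bounded by an absolute constant. Setting the coordinates to zero one at a time, write $K=K(0)+\sum_{a\in S}K_a$, where $|K_a(h)|\le C|h_a|$ and the derivatives of $K_a$ of orders one to four are bounded by $C$.

For each $a$, choose $b\in S\setminus\{a\}$, fix the other coordinates, and put
\[
R=(1-\partial_a^2)(1-\partial_b^2)\frac{K_a}{w(h_a)w(h_b)} .
\]
Then $|R|\le C(1+|h_a|)/(w(h_a)w(h_b))$, so $\|R\|_{L^2(\mathbb R^2)}\le C$. Since $e_h$ is the Green function of $1-\partial^2$,
\[
K_a=w(h_a)w(h_b)\iint R(v,v')\,e_{h_a}(v)\,e_{h_b}(v')\,dv\,dv' .
\]
Averaging over $i_a$ and $i_b$ gives
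\[
\big|\E_{i_a,i_b}(x_{i_a}-m_{i_a})(x_{i_b}-m_{i_b})K_a\big|=\Big|\iint R\cdot U(x)\otimes U(x)\Big|\le C\|U(x)\|^2 .
\]
The same argument bounds the contribution of the constant $K(0)$ by $C|K(0)|\,\|U(x)\|^2$, and $\beta|K(0)|=\beta|1+\log\beta|\le1$. Each remaining factor $x_i-m_i$ is bounded by $2$. Summing over $S$,
\[
\big|\E_\ii(P-\bar P)(1+\log\bar P)\big|\le Cr4^r\av{\|U(x)\|^2}.
\]
Together with \eqref{eq:U} and (a), this proves (b).
\end{proof}

\section{Open problems}

Theorem \ref{thm:ld} falls short of a full large deviation principle. It does not give the exponent below $\phi_*$, where the last term of \eqref{eq:split} need no longer be negligible. Nor does it give the upper-tail exponent at levels that are not values of $L'$ on $(0,1)$. For $t<0$ we describe $L(t)$ only as $\sup_n\frac1n\log\E Z_n^t$, and a variational formula would be welcome.

We have not determined the moderate deviation constants at densities in $\mathcal D$. It is natural to ask whether the two tails have different constants there. It would also be interesting to find exact exponents for predicates that violate Hypothesis H, in particular for those proposed for Goldreich's function.

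\appendix

\section{Concentration around the mean and proof of Theorem \ref{thm:gold}}

Write $\Ent(Y)=\E[Y\log Y]-\E Y\log\E Y$. We use two known inequalities.
\begin{itemize}
\item (Wu \cite{Wu}.) Let $F$ be a Poisson process of finite intensity $\eta$, let $f$ be bounded, and put $D_cf=f(F+c)-f(F)$. Then $\Ent(e^f)\le\E[e^f\int\omega(D_cf)\,\eta(dc)]$, where $\omega(v)=ve^v-e^v+1$.
\item (Gross \cite{Gross}.) Let $X$ be uniform on $\{\pm1\}^n$, and let $X^{(i)}$ be $X$ with coordinate $i$ negated. Then $\Ent(f(X)^2)\le\frac12\sum_i\E(f(X)-f(X^{(i)}))^2$.
\end{itemize}

\begin{lemma}\label{lem:conc}
For $Z=Z_n$, and for the models of Sections \ref{sec:sat} and \ref{sec:gold}, there is $K=K(k,\alpha)\ge1$ such that
\[
\log\E e^{t(\log Z-\E\log Z)}\le Knt^2\qquad(|t|\le1/2).
\]
Consequently $\pp[|\log Z-\E\log Z|\ge u]\le2e^{-u^2/(4Kn)}$ for all $u\ge0$.
\end{lemma}

\begin{proof}
All three models are Poisson formulas with a balanced intensity $\lambda$ of mass $O(n)$. For Goldreich's model, put mass $-\log(1-p)$ on each constraint $\chi(x[e])=b$, with $b\in\{0,1\}$. Let $W(x)=\E[Z^t\mid X=x]$, so that
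\[
\Ent(Z^t)=\E\Ent(Z^t\mid X)+\Ent(W(X)).
\]
Apply Wu's inequality given $X$, and then average $c(X)$ given $F$. The first term is at most
\[
\E\Big[Z^t\int\av c\,\omega(t\log\av c)\,\lambda(dc)\Big]\le2t^2\|\lambda\|\,\E Z^t ,
\]
because $\omega(v)\le\frac12v^2\max(1,e^v)$ and $\sqrt a\log^2a\le4$ on $(0,1]$. In the flip-invariant models $W$ is constant, so the second term vanishes.

For Goldreich's model, let $Z_{-i}$ count the assignments satisfying the constraints whose edges avoid $i$. The function $\E[Z_{-i}^t\mid X=x]$ does not depend on $x_i$. Gross's inequality and the triangle inequality in $L^2$ give
\[
\Ent(W(X))\le2\sum_i\E\big(Z^{t/2}-Z_{-i}^{t/2}\big)^2 .
\]
The edges containing $i$ are independent of $X$ and of the other constraints, and their number $d$ is Poisson with bounded mean. Condition on these edges and on the other constraints. If the $d$ outputs equal $b\in\{0,1\}^d$ with conditional probability $a_b$, then $Z/Z_{-i}=a_b$ on that event. Moreover,
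\[
\sum_ba_b\big(a_b^{t/2}-1\big)^2\le\frac{t^2}4\sum_b\sqrt{a_b}\log^2a_b\le2^dt^2 .
\]
Since $\E Z^t\ge\pp[d=0]\,\E Z_{-i}^t$, we get $\Ent(W(X))\le Cnt^2\,\E Z^t$.

In all cases, then, $\Ent(Z^t)\le Knt^2\,\E Z^t$. This says that $\frac d{dt}(t^{-1}\log\E Z^t)\le Kn$, and integrating from $0$ (Herbst's argument) gives the first claim. For $u\le n$, use Markov's inequality with $t=\pm u/(2Kn)$. For $u>n$ the probability is zero, because $0\le\log Z\le n$.
\end{proof}

This proves Theorem \ref{thm:gold}.

\section{Locating the mean and proof of Theorem \ref{thm:tail}}\label{app:cav}

We use the Aizenman--Sims--Starr scheme \cite{ASS} with pins, as in \cite{CKPZ}. Let $Z_{n,j}$ be $Z_n$ with $j$ pins added. For $n\ge k$, the \emph{base formula} has $n$ variables, intensity $\alpha(n-k+1)\rho_n$ and $j$ pins. Let $Z^0$ be its number of solutions, $\av\cdot$ its Gibbs average, and $m_i=\av{x_i}$. Let $\hat\pi$ be the random law of $sm_i$ for uniform $i$ and $s$.

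Adding intensity $(k-1)\alpha\rho_n$ to the base formula gives $Z_{n,j}$. Alternatively, add the variable $n+1$ and intensity $k\alpha\rho^+$, and call the resulting count $Z^+$. Here $\rho^+$ is the law of a clause with index $n+1$ in a uniform position, the other indices uniform in $[n]$, and uniform signs. Sorting clauses by the number of occurrences of $n+1$ shows that
\[
\big\|\alpha(n+1)\rho_{n+1}-\alpha(n-k+1)\rho_n-k\alpha\rho^+\big\|=O(1/n).
\]
Given the set of pinned variables, the law of $Z_{n+1,j}$ depends only on the size of that set, and it decreases stochastically with the size. Drawing the pins from $[n]$ instead of $[n+1]$ makes the size stochastically smaller. So Lemma \ref{lem:comp} gives
\begin{equation}\label{eq:plus}
\E\log Z_{n+1,j}\le\E\log Z^++C/n,\qquad\E Z_{n+1,j}^t\le e^{C/n}\,\E(Z^+)^t\quad(0<t<1).
\end{equation}

Under $\E_0$, draw $d\sim\mathrm{Poisson}(k\alpha)$ independent clauses from $\rho^+$, and average their product over $x_{n+1}$. The result has the form $\psi(x_\ii)$. Here $\psi$ is a $[0,1]$-valued function of $r=(k-1)d$ signs, and given $\psi$ the tuple $\ii$ is uniform. As in \eqref{eq:z},
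\begin{equation}\label{eq:star}
\E[G(Z^+/Z^0)\mid\text{base formula}]=e^{k\alpha(1-\xi)}\,\E_0\big[\av{\psi(x_\ii)}\,G(2\av{\psi(x_\ii)})\big].
\end{equation}
If $\av{\psi(x_\ii)}$ is replaced by $\psi(m_\ii)$, the right side becomes exactly \eqref{eq:z} with $\pi=\hat\pi$.

\begin{lemma}\label{lem:mean}
Put $A(n,j)=\E\log Z_n-\E\log Z_{n,j}$. For $n\ge2k$, $n'=\lfloor n/2\rfloor$ and $T\ge2$,
\begin{equation}\label{eq:rec}
\Delta_n\le\Delta_{n'}+\frac1T\sum_{j=T}^{2T-1}\big[A(n,j)-A(n',j)\big]+\frac{Cn}T+C,
\end{equation}
where $C$ does not depend on $T$. Consequently $0\le\Delta_n\le C\sqrt n$.
\end{lemma}

\begin{proof}
Consider any size $n\ge k$. By \eqref{eq:der} and Lemma \ref{lem:comp}(c),
\[
\E\log Z_{n,j}-\E\log Z^0\ge(k-1)\alpha\,\E\int\Lambda(\av c)\,\rho_n(dc).
\]
By \eqref{eq:star},
\[
\E\log Z^+-\E\log Z^0=\log2+e^{k\alpha(1-\xi)}\,\E\E_0\Lambda(\av{\psi(x_\ii)}).
\]
Apply Lemma \ref{lem:pin}(b) to both right sides, conditionally on the clauses of the base formula. The factor $C^r$ is integrable because $d$ is Poisson, and there is no error when $d=0$. After the replacement, the second right side minus the first equals $\E B(\hat\pi)\le\phi_s$. With \eqref{eq:plus}, this gives
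\[
\frac1T\sum_{j=T}^{2T-1}\big[\E\log Z_{n+1,j}-\E\log Z_{n,j}\big]\le\phi_s+\frac CT+\frac Cn .
\]
Summing over the sizes from $n'$ to $n-1$ yields \eqref{eq:rec}.

A pin lowers $\E\log Z$ by the expected entropy of the pinned coordinate, so $0\le A(n,j)\le j$. With $T=\lceil\sqrt n\,\rceil$ we get $\Delta_n\le\Delta_{n'}+C\sqrt n$. Iterating gives the upper bound, and the lower bound is \eqref{eq:lowerRS}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tail}]
By Lemmas \ref{lem:mean} and \ref{lem:comp}(a), $|\E\log Z-n\phi_s|\le C\sqrt n$. Combine this with Lemma \ref{lem:conc}.
\end{proof}

Lemmas \ref{lem:mean} and \ref{lem:comp}(c) also show that $\phi_s$ is convex.

\section{Proof of Theorem \ref{thm:ld}}

The limit $L$ exists by Lemma \ref{lem:sub}, and Jensen's inequality gives $L(t)\ge t\phi_s$. So the supremum defining $I(\phi)$ may be restricted to $t<0$ when $\phi<\phi_s$, and to $t>0$ when $\phi>\phi_s$.

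\begin{proof}[Proof of (a)]
The limit is Lemma \ref{lem:lower}, and it is positive by Theorem \ref{thm:tail}. It remains to show that $\phi_*<\phi_s$.

At density $\beta$, the variables of a fresh clause $c$ are distinct and isolated with probability $e^{-k^2\beta\xi}+o(1)$. In that case $\av c=\xi$. Since $\Lambda\le0$ and $\Lambda(\xi)<0$, equation \eqref{eq:der} gives a constant $\kappa\in(0,1/\alpha]$ with $\phi_s(\alpha+\delta)\le\phi_s(\alpha)-\kappa\delta$ for $0\le\delta\le1$.

The relative entropy of the Poisson model at density $\beta=\alpha+\delta$ with respect to the model at density $\alpha$, including $X$, is
\[
\xi n\big(\beta\log(\beta/\alpha)-\delta\big)\le n\delta^2/(2\alpha).
\]
Changing measure and using Jensen's inequality gives $L(t)\ge t\phi_s(\alpha+\delta)-\delta^2/(2\alpha)$. With $\delta=\alpha\kappa|t|$,
\begin{equation}\label{eq:strict}
L(t)\ge t\phi_s+\alpha\kappa^2t^2/2\qquad(-1<t<0).
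\end{equation}
Hence $\phi_*\le L_+'(t)\le L(t)/t<\phi_s$.
\end{proof}

\begin{proof}[Proof of (b)]
The upper bound on $1-Q_n$ is Markov's inequality. Suppose that $\phi=L'(t)$, so that $I(\phi)=t\phi-L(t)$. Under the law tilted by $Z^t$, Markov's inequality and differentiability at $t$ show that $\frac1n\log Z\to\phi$ in probability. Undoing the tilt, for every $\delta>0$,
\[
\pp\big[|\tfrac1n\log Z-\phi|<\delta\big]\ge e^{-n(I(\phi)+\delta)-o(n)} .
\]
This gives the lower bound.

Now fix $0<t<1$. By \eqref{eq:lowerRS}, $L(t)\ge\max_\pi L_\pi(t)$. For the reverse inequality we need a pinning estimate under the tilt. For the base formula with $j$ pins, let $W_j=\E(Z^0)^t$, and let $\E^{(j)}$ be the expectation tilted by $(Z^0)^t$. Let $\mu_u$ and $\mu_{uv}$ be the one- and two-variable marginals of its Gibbs measure $\mu$. Put
\[
r_j=\frac{W_{j+1}}{W_j}=\E^{(j)}\E_u\sum_a\mu_u(a)^{1+t}\in[\tfrac12,1],\qquad\eps_j=\E^{(j)}\E_{u,v}\Cov_\mu(x_u,x_v)^2 .
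\]
The second derivative of $a\mapsto a^{1+t}$ is at least $t$ on $(0,1]$. Summing over the four values of $(x_u,x_v)$,
\[
\sum\mu_{uv}^{1+t}\ge\sum(\mu_u\mu_v)^{1+t}+(1+t)\sum(\mu_{uv}-\mu_u\mu_v)\mu_u^t\mu_v^t+\tfrac t8\Cov_\mu(x_u,x_v)^2 .
\]
The average of the middle sum over $u,v$ is $\Var_\mu(\E_u\mu_u(x_u)^t)\ge0$. Applying $\E^{(j)}\E_{u,v}$ and Jensen's inequality gives $r_jr_{j+1}\ge r_j^2+t\eps_j/8$. Therefore $r_{j+1}-r_j\ge t\eps_j/8$, and $\sum_j\eps_j\le4/t$.

Let $R=\frac1n\sum_i(x_i^1-m_i)(x_i^2-m_i)$. For $|S|\ge2$,
\[
\E_\ii\Big\langle\prod_{a\in S}(x_{i_a}-m_{i_a})\Big\rangle^2=\av{R^{|S|}}\le4^{|S|}\av{R^2},\qquad\E^{(j)}\av{R^2}=\eps_j .
\]
So \eqref{eq:multi} gives $\E^{(j)}\E_\ii|\av{\psi(x_\ii)}-\psi(m_\ii)|\le3^r\sqrt{\eps_j}$ for every $\psi:\{\pm1\}^r\to[0,1]$.

Use this estimate in \eqref{eq:star}. Use it also in the corresponding formula for $Z_{n,j}/Z^0$, whose conditional $t$-th moment is $e^{(k-1)\alpha(1-\xi)}\E_0\av{\psi(x_\ii)}^{1+t}$, with $\psi$ a product of Poisson$((k-1)\alpha)$ many clauses. With $\hat\pi$ held fixed in the inner expectations, we obtain
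\begin{align*}
\E(Z^+)^t/W_j&=\E^{(j)}\big[\E z_{\hat\pi}^t\big]+O(\sqrt{\eps_j}),\\
\E Z_{n,j}^t/W_j&=\E^{(j)}\exp\big((k-1)\alpha\E[y_{\hat\pi}^{1+t}-y_{\hat\pi}]\big)+O(\sqrt{\eps_j}).
\end{align*}
The left sides and the main terms are at least $e^{-k\alpha}$, as one sees from the event that no clause is added. The ratio of the two integrands is $e^{L_{\hat\pi}(t)}$. With \eqref{eq:plus},
\[
\log\E Z_{n+1,j}^t-\log\E Z_{n,j}^t\le\max_\pi L_\pi(t)+C\sqrt{\eps_j}+C/n .
\]
Average over $0\le j<T$ and sum over $n$. Since $2^{-j}\,\E Z_n^t\le\E Z_{n,j}^t\le\E Z_n^t$, we get $L(t)\le\max_\pi L_\pi(t)+C/\sqrt{tT}$. Let $T\to\infty$.
\end{proof}

\section{Proof of Theorem \ref{thm:md}}

We first improve Lemma \ref{lem:mean} outside $\mathcal D$, by showing that the costs of the pins in \eqref{eq:rec} cancel.

\begin{lemma}\label{lem:o}
If $\alpha\notin\mathcal D$, then $B$ has a unique maximizer and $\Delta_n=o(\sqrt n)$.
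\end{lemma}

\begin{proof}
Let $\pi$ be a maximizer, with moments $q_l$. Let $d$ be the degree of the multilinear polynomial $\chi$. A Boolean function of degree at most one depends on at most one coordinate, so $d\ge2$.

\smallskip\noindent\emph{Step 1: overlaps near the end of the interpolation.}
By \eqref{eq:sum} and Lemma \ref{lem:mean}, there are $\theta_n\in[1-n^{-1/4},1]$ such that $\E_{\theta_n}\av{D_l}\to0$ for every $l$. Let $F'$ be the formula \eqref{eq:path} at $\theta_n$. We claim that for even $l$, and samples from the Gibbs measure of $F'$,
\begin{equation}\label{eq:ov}
\hat\nu([l])=\frac1n\sum_ix_i^1\cdots x_i^l\to q_l\quad\text{in probability.}
\end{equation}
We argue by induction on $l$. Any subsequential limit law of $\nu$ is supported on symmetric measures with $D_l(\nu)=0$ and $\hat\nu(A)=\hat\nu_\pi(A)$ for all $A\ne[l]$. For such a $\nu$, convexity makes $\Gamma_l$ affine on the segment from $\nu_\pi$ to $\nu$. On the other hand,
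\[
\Gamma_l(\nu)=\sum_{S_1,\dots,S_l\subseteq[k]}\ \prod_{r=1}^l\widehat{(1-\chi)}(S_r)\prod_{a=1}^k\hat\nu(\{r:a\in S_r\}).
\]
In each term, $\hat\nu([l])$ has exponent $|\bigcap_rS_r|$. As a polynomial in $\hat\nu([l])$, the sum therefore has degree $d\ge2$, with leading coefficient $\sum_{|S|=d}\hat\chi(S)^l>0$. So the segment is a single point, which proves \eqref{eq:ov}.

\smallskip\noindent\emph{Step 2: stability.}
Let $n^{1/3}\le T\le n^{2/3}$. Let $F$ consist of the clauses of $F'$, without the fields. Obtain $F''$ from $F$, with the same $X$, by adding clauses of intensity $(1-\theta_n)\alpha n\rho_n$ and $j$ pins, where $j$ is uniform on $\{0,\dots,T-1\}$. Thus $F''$ is the Poisson formula at density $\alpha$ with $j$ pins. Denote the three Gibbs averages by $\av\cdot$, $\av\cdot'$ and $\av\cdot''$.

In each of the three formulas, replace the density $\theta_n\alpha$ of $F$ by a parameter $\beta$, keeping the other intensities fixed. Then $\frac1n\E\log Z$ is convex in $\beta$. It tends to $\phi_s(\beta)$, because the additional constraints change $\E\log Z$ by $o(n)$. Since $\phi_s$ is differentiable at $\alpha$, the three derivatives at $\beta=\theta_n\alpha$ all tend to $\phi_s'(\alpha)$.

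By \eqref{eq:der}, these derivatives are $\E\Lambda(\av c)$, $\E\Lambda(\av c')$ and $\E\Lambda(\av c'')$, for an independent $c\sim\rho_n$. Both $\av c'$ and $\av c''$ have conditional mean $\av c$ given $F$ and $c$. As $\Lambda(u)-u^2/2$ is convex on $[0,1]$,
\[
\tfrac12\E(\av c'-\av c)^2\le\E\Lambda(\av c')-\E\Lambda(\av c)\to0,
\]
and likewise for $\av c''$. Hence $\av c'-\av c''\to0$ in $L^2$.

Apply Parseval's identity in the signs of $c$, and keep one nonzero coefficient of degree $d$. For uniform indices, this gives $\av{x_{i_1}\cdots x_{i_d}}'-\av{x_{i_1}\cdots x_{i_d}}''\to0$ in $L^2$. By Lemma \ref{lem:pin}(a) and Pinsker's inequality, the second correlation may be replaced by $\prod_am''_{i_a}$, where $m_i''=\av{x_i}''$. Raise both to an even power $l$, average over the indices and use \eqref{eq:ov}. We find
\[
\Big(\frac1n\sum_i(m_i'')^l\Big)^d\to q_l^d\quad\text{in probability.}
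\]
So the empirical law of $|m_i''|$ converges in probability to the law of $|m|$ under $\pi$. The law of $F''$ does not involve $\pi$, and hence the maximizer is unique.

\smallskip\noindent\emph{Step 3: cancellation.}
The ratio $A(n,T)/T$ is the expected entropy of a uniform coordinate under $\av\cdot''$. By Step 2 it converges to a constant that depends only on $\pi$. The sequence $T$ was arbitrary, so the convergence is uniform over $n^{1/3}\le T\le n^{2/3}$. Taking $T=\lceil K\sqrt n\,\rceil$ in \eqref{eq:rec}, with $K$ fixed, gives
\[
\Delta_n\le\Delta_{\lfloor n/2\rfloor}+C\sqrt n/K+o(\sqrt n).
\]
So $\delta=\limsup\Delta_n/\sqrt n$, which is finite, satisfies $\delta\le\delta/\sqrt2+C/K$ for every $K$. Hence $\delta=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:md}(b)]
Let $\alpha\notin\mathcal D$, let $\pi$ be the maximizer, and put $t=\mathrm is/\sqrt n$ with $s$ real and fixed. Then $|Z^t|=1$ and
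\[
|\operatorname{Re}\,ne(t)|\le(k-1)\alpha s^2\,\E[y_\pi\log^2y_\pi]\le Cs^2 .
\]
Since $D_l\ge0$ and $|b_l(t)|\le Cb_l(0)$, comparing \eqref{eq:M} with \eqref{eq:sum} gives
\[
\big|\E Z_n^t-e^{nL_\pi(t)}\big|\le C|s|e^{Cs^2}\Delta_n/\sqrt n\to0 .
\]
The function $L_\pi$ is analytic near $0$, so $nL_\pi(t)-tn\phi_s\to-\sigma^2s^2/2$. This is the central limit theorem for $Z_n$, and Lemma \ref{lem:comp}(a) transfers it to $Z$.

Now let $\phi_s'$ jump by $\delta>0$ at $\alpha$. Let $f_n(\beta)$ be $\E\log Z_n$ at density $\beta$, and let $M\sim\mathrm{Poisson}(\beta\xi n)$ be the number of clauses. By \eqref{eq:der}, $f_n'(\beta)=n\,\E a(M)$, where $|a|\le1$ and $a$ does not depend on $\beta$. Thus $f_n''(\beta)=n\Cov(a(M),M)/\beta\le Cn^{3/2}$ near $\alpha$. Since $f_n\ge n\phi_s$ at all densities,
\[
n\delta\eps-2\Delta_n\le f_n(\alpha+\eps)+f_n(\alpha-\eps)-2f_n(\alpha)\le Cn^{3/2}\eps^2 .
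\]
The choice $\eps=\delta/(2C\sqrt n)$ gives $\Delta_n\ge c\sqrt n$. By Theorem \ref{thm:tail}, the variables $(\log Z-n\phi_s)/\sqrt n$ are uniformly integrable. With Lemma \ref{lem:comp}(a), every limit law therefore has mean at least $c$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:md}(a)]
Put $\ell_n(t)=\log\E Z_n^t-tn\phi_s$ and $\ell_0=0$. We claim that
\begin{equation}\label{eq:mdp}
\ell_n(t)=nt^2\big(\sigma^2/2+o(1)\big)\qquad\text{whenever }t\to0\text{ and }nt^2\to\infty .
\end{equation}
By \eqref{eq:lowerRS}, $\ell_n(t)/t\ge nt\sigma^2/2-O(nt^2)$.

For the opposite bound we cut the variables into blocks. Let $n_0=\lfloor t^{-2}\rfloor$ and write $n=an_0+r$ with $0\le r<n_0$, so that $a\sim nt^2$. The central limit theorem at size $n_0$, with the exponential moment bounds from Lemmas \ref{lem:conc} and \ref{lem:mean}, gives $\ell_{n_0}(t)\to\sigma^2/2$. The same two lemmas give $\ell_r(t)=O(1)$. By Lemma \ref{lem:sub},
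\[
\ell_n(t)/t\le\big(a\ell_{n_0}(t)+\ell_r(t)\big)/t=nt\sigma^2/2+o(n|t|).
\]
Both bounds hold for either sign of $t$, which proves \eqref{eq:mdp}.

Letting $n\to\infty$ first, we obtain $L(t)=t\phi_s+\sigma^2t^2/2+o(t^2)$. Then \eqref{eq:strict} shows that $\sigma^2>0$, and convexity of $L$ gives $I(\phi_s\pm\eps)\sim\eps^2/2\sigma^2$.

By Lemma \ref{lem:comp}(b), \eqref{eq:mdp} also holds for $Z$. Put $Y_n=(\log Z-n\phi_s)/u_n$ and $v_n=u_n^2/n$. Taking $t=su_n/n$ gives $v_n^{-1}\log\E e^{sv_nY_n}\to\sigma^2s^2/2$ for every real $s$. By the G\"artner--Ellis theorem \cite[Theorem 2.3.6]{DZ}, this convergence implies that $Y_n$ satisfies the large deviation principle with speed $v_n$ and rate $y^2/2\sigma^2$. Hence $v_n^{-1}\log\pp[\pm Y_n\ge1]\to-1/2\sigma^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:md}(c)]
Suppose that $\mathcal D$ is empty. The maximizer is then unique at every $\alpha>0$, and by compactness it depends continuously on $\alpha$. So does $y=(1+q_2)/2$. Put $a=\alpha2^{-k}$, and let $H$ be the binary entropy function. We claim that
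\begin{equation}\label{eq:kink}
\max(0,\log2-a)\le\phi_s(\alpha)\le H(y)-a(1-y^k).
\end{equation}
The lower bound follows from $Z\ge1$, and from \eqref{eq:der} with $\Lambda(u)\ge u-1$.

For the upper bound, consider the formula $F'$ of Lemma \ref{lem:o} and its partition function $Z'$. Given $F'$, the planted assignment is a Gibbs sample. So by \eqref{eq:ov}, with high probability half of the Gibbs mass lies on assignments that agree with $X$ on a fraction $y+o(1)$ of the variables. Fields are bounded by $1$, so $Z'$ is then at most twice the number of such assignments that satisfy the clauses. That number has expectation at most $\exp(n[H(y)-a(1-y^k)]+o(n))$. Since $\log Z'\le n$ always and $\E\log Z'=n\phi_s+o(n)$, Markov's inequality gives \eqref{eq:kink}.

By \eqref{eq:kink}, $y\to1/2$ as $\alpha\to0$ and $y\to1$ as $\alpha\to\infty$. Hence $y=0.8$ at some density. But \eqref{eq:kink} also gives
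\[
H(y)\ge\max(a,\log2)-ay^k\ge(1-y^k)\log2,
\]
whereas $H(0.8)<0.501$ and $(1-0.8^k)\log2>0.511$ for $k\ge6$. This is a contradiction.
\end{proof}

\end{document}
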